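\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\iu}{{i\mkern1mu}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for the Newton Inversion of Matrix $\phi$-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note deals with a theorem of Gemignani on the inversion of matrix $\phi$-functions. If the spectrum of $A\in\mathbb C^{N\times N}$ lies in the strip $|\Im z|\leq\pi/2$, then every $\phi_\ell(A)$ is nonsingular and, for $\ell\geq1$, Newton's iteration started at $\phi_\ell(A)^{-1}$ converges quadratically to $\phi_{\ell+1}(A)^{-1}$. We obtain both assertions at once by integrating the inequality $1-\theta<\cos(\pi\theta/2)$, $0<\theta<1$. A separate argument shows that, for a given $\ell\geq 1$, the convergence persists when the spectrum lies in the wider strip $|\Im z|\leq2\sqrt\ell$.
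\end{abstract}

\end{frontmatter}

\section{Introduction}

Matrix $\phi$-functions are the basic ingredient of exponential integrators \cite{HO}, and their inverses appear when a source term has to be recovered from observations. For example, the solutions of $\B u'(t)=A\B u(t)+t\B p$ satisfy
\[
\B u(1)=e^A\B u(0)+\phi_2(A)\B p,\qquad \phi_2(z)=\frac{e^z-1-z}{z^2},
\]
so that finding $\B p$ from $\B u(0)$ and $\B u(1)$ calls for the inverse of $\phi_2(A)$.

Write $\psi_\ell=1/\phi_\ell$. Rational approximations of $\psi_1(A)$ are constructed in \cite{BEG}. To reach higher orders, Gemignani \cite{G} proposed to compute $\psi_{\ell+1}(A)$, $\ell\geq1$, by Newton's iteration with initial guess $\psi_\ell(A)$. His main result \cite[Proposition 2]{G} says that this scheme is well defined and quadratically convergent whenever the spectrum of $A$ is contained in
\[
\Omega=\{z\in\mathbb C:\ |\Im z|\leq\pi/2\}.
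\]
Later, Aceto and Gemignani \cite{AG} combined Newton's iteration with scaling and squaring for spectra in the open left half-plane.

The only earlier proof of the result on $\Omega$ that we know is the one in \cite{G}. Real spectra are discussed there first. For complex $z$, the functions $\phi_\ell(z)$ and $\phi_\ell(z)-\phi_{\ell+1}(z)$ are split into real and imaginary parts, which produces four trigonometric integrals. Three sign arguments then show that $\phi_\ell(z)\neq0$, compare the two real parts, and compare the two imaginary parts. The comparisons are finally recombined into an inequality between moduli.

In this note we keep from \cite{G} the integral representation and the reduction to scalars, but we replace the componentwise analysis by one observation: on $[0,\pi/2]$ the cosine lies above its chord. This is Jordan's inequality \cite{M}. After integration it compares the moduli directly, in the single line \eqref{chain}. No imaginary part has to be estimated, real and nonreal arguments are treated together, and invertibility is read off from the same line. The step of bounding an integral from below by its projection on a fixed direction is the classical device behind reverse triangle inequalities (see \cite{DM}).

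As a complement, which the short proof does not use, we enlarge the strip to $|\Im z|\leq2\sqrt\ell$. For this we use a variant of Hille's Green transform \cite{Hille}. That technique was applied in \cite{SV,BMN} to locate the zeros of Kummer functions, a class which contains $\ell!\,\phi_\ell(z)={}_1F_1(1;\ell+1;z)$.

Section \ref{two} collects the definitions and the standard facts on Newton's iteration. Section \ref{three} contains the short proof, followed by the complement. Section \ref{four} derives the corresponding bound for GMRES, and Section \ref{five} closes with a question.

\section{Preliminaries}\label{two}

We set $\phi_0(z)=e^z$ and
\begin{equation}\label{def}
\phi_\ell(z)=\int_0^1e^{(1-\theta)z}\frac{\theta^{\ell-1}}{(\ell-1)!}\,d\theta
=\sum_{k=0}^\infty\frac{z^k}{(k+\ell)!},\qquad\ell\geq1.
\end{equation}
For $A\in\mathbb C^{N\times N}$ the matrix $\phi_\ell(A)$ is given by the power series. In a basis where $A$ is triangular with diagonal entries $\lambda_j$, each $\phi_\ell(A)$ is triangular with diagonal entries $\phi_\ell(\lambda_j)$. Hence $\phi_\ell(A)$ is nonsingular if no $\phi_\ell(\lambda_j)$ vanishes, and in that case the eigenvalues of $\psi_\ell(A)\phi_{\ell+1}(A)$ are the ratios $\phi_{\ell+1}(\lambda_j)/\phi_\ell(\lambda_j)$.

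Newton's iteration for inverting a matrix $B$, due to Schulz \cite{Schulz}, reads
\begin{equation}\label{newton}
X_{k+1}=2X_k-X_kBX_k,\qquad k\geq0.
\end{equation}
It converges quadratically to $B^{-1}$ whenever the eigenvalues of $X_0B$ lie in the disc
\[
\mathcal D=\{w\in\mathbb C:\ |1-w|<1\}.
\]
Indeed, $B$ is then nonsingular and $R=I-X_0B$ has spectral radius $\rho(R)<1$. Each step squares $I-X_kB$, so the errors $E_k=B^{-1}-X_k$ satisfy $E_k=R^{2^k}B^{-1}\to0$ and $E_{k+1}=E_kBE_k$.

\section{Convergence of Newton's Iteration for Matrix $\phi$-Functions}\label{three}

Let $\ell\geq1$ and $z=a+\iu b$, with $a,b\in\mathbb R$ and $|b|\leq\pi/2$. The cosine is decreasing and strictly concave on $[0,\pi/2]$, so
\[
1-\theta<\cos(\pi\theta/2)\leq\cos(b\theta),\qquad0<\theta<1.
\]
Denote by $g(\theta)$ the integrand in \eqref{def}. Then $\ell\phi_{\ell+1}(z)=\int_0^1\theta g\,d\theta$ and $e^{-\iu b}g=e^{-\iu b\theta}|g|$, with $|g|>0$ on $(0,1)$. Therefore, with all $\phi$-functions evaluated at $z$,
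\begin{equation}\label{chain}
|\phi_\ell-\ell\phi_{\ell+1}|
\leq\int_0^1(1-\theta)|g|\,d\theta
<\int_0^1\cos(b\theta)|g|\,d\theta
=\Re\bigl(e^{-\iu b}\phi_\ell\bigr)
\leq|\phi_\ell|.
\end{equation}
Thus $\phi_\ell(z)\neq0$ and $\ell\phi_{\ell+1}(z)/\phi_\ell(z)\in\mathcal D$. Since $\mathcal D$ is an open disc with $0$ on its boundary, it also contains $\omega\phi_{\ell+1}(z)/\phi_\ell(z)$ for $0<\omega\leq\ell$.

Letting $z$ run over the eigenvalues of $A$, and recalling that $\phi_0(A)=e^A$ is always nonsingular, we have proved the following statement. The choice $\omega=1$ gives Proposition 2 of \cite{G}, which includes the case of real spectra \cite[Proposition 1]{G}.

\begin{proposition}\label{main}
Assume that the spectrum of $A\in\mathbb C^{N\times N}$ is contained in $\Omega$. Then $\phi_\ell(A)$ is nonsingular for every $\ell\geq0$. For every $\ell\geq1$ and $0<\omega\leq\ell$, the iterates \eqref{newton} with $B=\phi_{\ell+1}(A)$ and $X_0=\omega\psi_\ell(A)$ converge quadratically to $\psi_{\ell+1}(A)$.
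\end{proposition}

\subsection{Extension to a Wider Strip}\label{wide}

Some restriction on the spectrum is unavoidable, since $\phi_1(2\pi\iu)=0$. However, the constant $\pi/2$ can be improved by an independent and slightly longer argument.

Let $\ell\geq1$ and $z=a+\iu b$ with $|b|\leq2\sqrt\ell$. For $0<t\leq1$ put $u(t)=t\phi_{\ell+1}(tz)$. The series in \eqref{def} gives
\begin{equation}\label{ode}
u'+\frac\ell t\,u=\phi_\ell(tz)=zu+\frac1{\ell!},
\end{equation}
and differentiation yields $u''=(z-\ell/t)u'+\ell u/t^2$. Hence $h=\Re(u'\bar u)$ satisfies
\[
h'-\Bigl(a-\frac\ell t\Bigr)h
=|u'|^2+\frac\ell{t^2}|u|^2-b\,\Im(u'\bar u)
\geq\Bigl(\frac{2\sqrt\ell}{t}-|b|\Bigr)|u|\,|u'|\geq0,
\]
by the inequality between the arithmetic and geometric means. It follows that $t^\ell e^{-at}h(t)$ is nondecreasing on $(0,1]$. It is positive for small $t$, because $h(t)=t/((\ell+1)!)^2+O(t^2)$, and so $h(1)>0$. Using \eqref{ode} at $t=1$ we obtain
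\begin{align*}
|\phi_\ell(z)|^2&=|u'(1)|^2+2\ell h(1)+\ell^2|u(1)|^2\\
&>|u'(1)|^2=|\phi_\ell(z)-\ell\phi_{\ell+1}(z)|^2.
\end{align*}
This is the inequality between the two ends of \eqref{chain}. The passage to matrices is the same as before, and it gives the next result.

\begin{proposition}\label{wider}
Let $\ell\geq1$, and assume that every eigenvalue $\lambda$ of $A\in\mathbb C^{N\times N}$ satisfies $|\Im\lambda|\leq2\sqrt\ell$. Then $\phi_\ell(A)$ and $\phi_{\ell+1}(A)$ are nonsingular. For $0<\omega\leq\ell$, the iterates \eqref{newton} with $B=\phi_{\ell+1}(A)$ and $X_0=\omega\psi_\ell(A)$ converge quadratically to $\psi_{\ell+1}(A)$.
\end{proposition}

\section{A Krylov-type Bound for the Action of $\psi$-Functions}\label{four}

When only the vector $\psi_{\ell+1}(A)\B b$ is wanted, the method of \cite{G} applies GMRES to
\begin{equation}\label{system}
\psi_\ell(A)\phi_{\ell+1}(A)\B x=\psi_\ell(A)\B b.
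\end{equation}
The usual residual estimate \cite{Saad} carries over to the wider strip. Write the coefficient matrix of \eqref{system} as $I-R$. The $m$-th GMRES residual $\B r_m$ has the least Euclidean norm among the vectors $p(I-R)\B r_0$, where $p$ is a polynomial of degree at most $m$ with $p(0)=1$. Taking $p(w)=(1-w)^m$ gives $\|\B r_m\|_2\leq\|R^m\B r_0\|_2$. Any matrix that diagonalizes $A$ also diagonalizes $R$, and Subsection \ref{wide} shows that $\rho(R)<1$ under the hypothesis of Proposition \ref{wider}. We thus obtain an extension of \cite[Proposition 3]{G}.

\begin{proposition}
Let $\ell$ and $A$ be as in Proposition \ref{wider}, and suppose that $S^{-1}AS$ is diagonal for some nonsingular $S$. Then $R=I-\psi_\ell(A)\phi_{\ell+1}(A)$ has $\rho(R)<1$, and the GMRES residuals for \eqref{system} satisfy
\[
\|\B r_m\|_2\leq\|S\|_2\,\|S^{-1}\|_2\,\rho(R)^m\,\|\B r_0\|_2,\qquad m\geq0.
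\]
\end{proposition}

\section{Conclusions and Future Work}\label{five}

For spectra in the strip $|\Im z|\leq\pi/2$, both the invertibility of the matrix $\phi$-functions and the convergence of Gemignani's scheme follow from one integration of Jordan's inequality. A differential inequality extends the convergence of the step from $\psi_\ell$ to $\psi_{\ell+1}$, $\ell\geq1$, to the strip $|\Im z|\leq2\sqrt\ell$. We do not claim that this width is optimal, and it would be interesting to determine the widest admissible strip for each $\ell$.

\end{document}
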